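# Sampling the Posterior of a Gaussian Mixture without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ points in $\mathbb R^d$, the posterior over the means of a mixture of $k$ unit-variance gaussians is a sum of $k^n$ gaussians. Sampling from it is NP-hard for worst-case data. Ge, Lee and Risteski raised the question of whether it is tractable for typical data. Normal approximations do not settle this, because they fail when the true means are close or coincide, as happens whenever one fits more components than are present.

We study the question for data drawn from an arbitrary mixture in the model, with weights bounded below. For every fixed $k$ and every $n\ge\widetilde\Omega(d^5)$, we sample the posterior in polynomial time, with exponentially small error in total variation. No separation between the means is assumed. The method also estimates the marginal likelihood and maximizes the likelihood globally. When $k$ is part of the input, we show that the problem is NP-hard, even for data drawn from the model and an arbitrarily large polynomial sample size.

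For the analysis, we show that once $O(k^2)$ coordinates are fixed, the log-likelihood is uniformly close to a function of $O(k^2)$ quadratic polynomials. We then give an exact sampler for densities of this form, which needs no convexity or isoperimetry.

## 1 Introduction

The gaussian mixture is the standard model of Bayesian clustering, and its posterior is a standard example of a multimodal distribution. Each assignment of the data to components contributes one term, so the density is easy to evaluate but has exponentially many terms.

Ge, Lee and Risteski [GLR18] showed that simulated tempering samples from mixtures of translates of a strongly log-concave density. Their running time is polynomial in the inverse of the smallest weight, so it gives no useful bound here. They proposed average-case guarantees for actual posteriors as a next step, and singled out this one.

Some assumption on the data is needed, since the worst case is NP-hard [TD19]. We assume that the data come from a mixture in the model. This does not make the posterior nearly gaussian. When two true means merge, the Fisher information becomes singular, and the means are determined only to accuracy $n^{-1/4}$ or worse [HK18]. Such cases occur at every sample size, and they are the normal situation when $k$ is only an upper bound on the number of clusters.

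### 1.1 Problem statement

Let $\phi$ be the standard gaussian density on $\mathbb R^d$. A parameter $\theta$ specifies weights $w_j$ and means $\mu_j$. Put
$$p_\theta(y)=\sum_{j=1}^k w_j\,\phi(y-\mu_j),\qquad \ell(\theta)=\sum_{i=1}^n\log p_\theta(y_i).$$
Under the prior $\Pi$, the means are independent $N(0,\tau^2I)$. The weights may be known or unknown, and are at least $w_{\min}$.

**Problem 1.1.** Given $y_1,\dots,y_n$ drawn independently from an unknown $p_{\theta^*}$ with $\|\mu_j^*\|\le D$, sample from the posterior, which is proportional to $e^{\ell(\theta)}\,\Pi(d\theta)$.

### 1.2 Our results

**Theorem 1.2 (Main, informal).** *Suppose that*
$$n\ge \big(d+\log(1/\varepsilon)\big)^5\cdot\mathrm{poly}(k,D,1/w_{\min},\log n).$$
*For every $\theta^*$, with high probability over the data, Algorithm 2 samples the posterior to total variation distance $\varepsilon$ in expected time $n^{O(k^2)}$.*

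The dependence on $k$ cannot be made polynomial.

**Theorem 1.3 (Lower bound, informal).** *Unless $\mathsf{NP}=\mathsf{RP}$, Problem 1.1 cannot be solved in time $\mathrm{poly}(n,d,k)$. This holds with equal weights, $\tau=D=1$, and $n\ge(kd)^c$ for any fixed $c$.*

To our knowledge, Theorem 1.2 is the first polynomial-time guarantee for this posterior in growing dimension that covers every fixed $k$ and every configuration of the true means. It leaves open the range $n\ll d^5$, and the algorithm is not meant to be practical.

## 2 Overview of algorithm

The algorithm searches exhaustively over a few coordinates and integrates over the others algebraically.

### 2.1 Splitting the means

Let $U$ be the span of the top $\min(k,d)$ eigenvectors of
$$\widehat\Sigma=\frac1n\sum_i y_iy_i^\top-I.$$
Write $\mu_j=a_j+v_j$ with $a_j\in U$ and $v_j\perp U$. There are at most $k^2$ coordinates in $a$, so we can put a fine grid on them.

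Under the posterior, $\|v\|$ is at most about $(d/n)^{1/4}$. For estimation one can discard $v$. For sampling one cannot: it holds almost all the coordinates, and it can change the log-likelihood by an amount of order $d$. Its conditional law need not be log-concave.

#### 2.1.1 Prior work on mixtures and their posteriors

The spectral projection is due to Vempala and Wang [VW04]. Its $(d/n)^{1/4}$ accuracy without separation is from Doss, Wu, Yang and Zhou [DWYZ23]. Density estimation without separation is now possible in time polynomial in $k$, $d$ and the inverse accuracy [TH26]. Theorem 1.3 shows that posterior sampling is harder.

Posteriors that obey a normal approximation can be sampled by random walks [BC09]. For mixtures, the Gibbs sampler can be exponentially slow [TD14], and even the population likelihood has bad local maxima [JZB+16]. Mou et al. [MHW+19] prove polynomial mixing for a power posterior of the symmetric two-component model. Koehler, Lee and Risteski [KLR22] sample nearly low-rank Ising models, which covers two-component posteriors in low dimension. The recent preprint [Pos26] uses the proximal sampler for gaussian mixture posteriors beyond the clusterability threshold.

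### 2.2 Densities that depend on few quadratics

We will show that the conditional log-density of $v$ is close to $\Psi(Q_1(v),\dots,Q_m(v))$, where $m=O(k^2)$ and each $Q_a$ has degree at most two. We replace $e^\Psi$ by a polynomial $h$ that is within a constant factor of it. The degree of $h$ is large, but as a polynomial in the $Q_a$ it has only $m$ variables. Its marginals can therefore be computed exactly.

**Algorithm 1 (Sampling from $h$ on a ball).** Write the point in spherical angles. Draw the angles one at a time from their conditional densities, as in Lemma 5.3.

#### 2.2.1 Prior work on few quadratics

Feasibility of a fixed number of real quadratic equations can be decided in polynomial time [Bar93, GP05]. Probabilities defined by a few quadratic inequalities can be approximated deterministically to additive error [DDS14].

The closest method is the Bingham sampler of Ge, Lee, Lu and Risteski [GLLR21], for the exponential of one quadratic form on a sphere. The scheme of a polynomial proposal, exact marginals and rejection is theirs. Section 5 extends it to any Lipschitz function of several quadratics.

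### 2.3 Main algorithm

The weights are written as $w=w(b)$ with $b\in[0,1]^k$. The region $\mathcal K$ is defined in Section 6 and the surrogate $\tilde\ell$ in Section 7. Let
$$f(\theta)=\ell(\theta)-\sum_j\|\mu_j\|^2/2\tau^2,$$
so the posterior density is proportional to $e^f$.

**Algorithm 2 (Main algorithm).**

1. Compute $U$. Divide the range of $(b,a)$ in $\mathcal K$ into $n^{O(k^2)}$ congruent cells of diameter at most $n^{-6}$.
2. For each cell, with center $c=(b,a)$, put
$$\tilde f_c(v)=\tilde\ell(b,a,v)-(\|a\|^2+\|v\|^2)/2\tau^2.$$
Compute the polynomial approximation $h_c$ of $e^{\tilde f_c}$ from Lemma 5.1, and its integral.
3. Choose a cell with probability proportional to $\int h_c$. Draw $(b,a)$ uniformly from the cell, and draw $v$ from $h_c$ by Algorithm 1.
4. Output $\theta=(b,a+v)$ with probability $\min\{1,e^{f(\theta)-2}/h_c(v)\}$. Otherwise return to step 3.

## 3 Overview of the proof techniques

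**Step 1: Sample densities that depend on few quadratics (Section 5).** Bernstein polynomials give a multiplicative approximation. A gaussian generating function gives their integrals.

**Step 2: Locate the posterior (Section 6).** A posterior sample fits the true density in Hellinger distance, so it also fits the second moment. The weights are positive, so the $v_j$ cannot cancel in that moment. Hence $\|v\|\le\rho$, with $\rho$ about $(d/n)^{1/4}$.

**Step 3: Expand the likelihood in $v$ (Section 7).** We do not expand in $a$, so degeneracies among the means never have to be classified.

- Terms of degree one and two are kept exactly.
- Terms of degree at least five total about $n\rho^5$, which is small.
- Terms of degree three and four cannot be dropped, since they can be as large as $n\rho^4\approx d$. Their unstructured parts, however, have size only about $\rho^3\sqrt{nd}$. What remains depends on the Gram matrix of the $v_j$ and a few linear forms.

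**Step 4: Correct by rejection (Section 8).** The approximation is uniform, so rejection removes its error entirely.

For the lower bound (Appendix A), we shrink the true means so that the data reveal certain moments and hide the rest. The revealed moments can be written down from a graph alone. Matching them with $k$ equally weighted points requires a 3-coloring.

## 4 Theorem statements

**Assumptions 4.1.** The parameter is $\theta=(b,\mu)\in[0,1]^k\times(\mathbb R^d)^k$. For a known $B\ge\max(2,k)$:

1. The weights are $w(b)$, where $w$ is a known, efficiently computable, $B$-Lipschitz map into the probability vectors with all entries at least $1/B$.
2. Under the prior, $b$ is uniform and the $\mu_j$ are $N(0,\tau^2I)$, all independent, with $1/(B\sqrt d)\le\tau\le n$.
3. The data are independent samples from $p_*=p_{\theta^*}$, where $\|\mu_j^*\|\le B$.

A constant map $w$ gives known weights. Rescaled spacings of $b_1,\dots,b_{k-1}$ give the uniform prior on $\{w: w_j\ge1/B\}$. The true means may repeat.

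Our upper bounds count arithmetic operations on reals, evaluations of elementary functions, and uniform random draws.

**Theorem 4.2 (Main theorem).** *There is an absolute constant $C_0$ with the following property. Let Assumptions 4.1 hold, let $0<\varepsilon<1/2$, and put $t=d+\log(1/\varepsilon)$. Suppose $n\ge3$ and*
$$n\ge t^5(B\log n)^{C_0}.\tag{4.1}$$
*Then the following hold with probability at least $1-1/n$ over the data.*

*(a) Algorithm 2 uses $n^{O(k^2)}$ operations in expectation. Its output is within total variation distance $\varepsilon$ of the posterior.*

*(b) With $n^{O(k^2)}\varepsilon^{-2}$ expected operations, one can estimate $\int e^\ell\,d\Pi$ within a factor $1\pm2\varepsilon$, with probability $0.99$.*

*(c) With $n^{O(k^2)}$ expected operations, one can find $\hat\theta$ such that, with probability $0.99$,*
$$\ell(\hat\theta)\ge\max_\theta\ell(\theta)-\big(t^5(B\log n)^{C_0}/n\big)^{1/4}.$$

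The sampler behind this theorem has a worst-case guarantee. Let $\mathbb B$ be the unit ball of $\mathbb R^N$.

**Theorem 4.3 (Few quadratics).** *Let $Q=(Q_1,\dots,Q_m)$ consist of polynomials of degree at most two that map $\mathbb B$ into $[0,1]$. Let $\Psi:[0,1]^m\to\mathbb R$ be $L$-Lipschitz in the $\ell_1$ norm, with $L\ge1$. One can sample exactly from the density proportional to $e^{\Psi(Q(x))}$ on $\mathbb B$, using $N^{O(1)}(2mL)^{O(m)}$ expected operations and evaluations of $\Psi$.*

**Theorem 4.4 (Lower bound).** *Take $w_j=1/k$ and $\tau=1$, and fix $c>0$. Suppose a randomized algorithm, reading the data to polynomially many bits, runs in time $\mathrm{poly}(n,d,k)$ and has the following guarantee. Whenever $n\ge(kd)^c$ and all $\|\mu_j^*\|\le1$, with probability at least $2/3$ over the data its output is within total variation distance $1/4$ of the posterior. Then $\mathsf{NP}=\mathsf{RP}$.*

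## 5 Sampling with few quadratics

Keep the setting of Theorem 4.3. Put $M=\lceil mL\rceil^2$ and
$$h(x)=\sum_{s\in\{0,\dots,M\}^m}e^{\Psi(s/M)}\prod_{a=1}^m\binom M{s_a}Q_a(x)^{s_a}(1-Q_a(x))^{M-s_a}.$$

**Lemma 5.1.** *For all $x\in\mathbb B$, $\;|\log h(x)-\Psi(Q(x))|\le1$.*

*Proof.* We have $h(x)=\mathbb Ee^Z$, where $Z=\Psi(S/M)$ and the $S_a\sim\mathrm{Bin}(M,Q_a(x))$ are independent. Since $\operatorname{Var}(S_a/M)\le1/(4M)$,
$$|\mathbb EZ-\Psi(Q(x))|\le \frac{mL}{2\sqrt M}\le\frac12.$$
Also, $Z$ is a function of $mM$ independent bits, and each bit changes it by at most $L/M$. Jensen's inequality and the bounded differences inequality give
$$0\le\log\mathbb Ee^Z-\mathbb EZ\le \frac{mL^2}{8M}\le\frac18.\qquad\square$$

**Lemma 5.2.** *Let $x$ be uniform on $\mathbb B$, and let $Q_1,\dots,Q_m$ be any polynomials of degree at most two. All moments $\mathbb E\prod_aQ_a(x)^{e_a}$ with $e_a\le M$ can be computed in $N^{O(1)}(2mM)^{O(m)}$ operations.*

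*Proof.* Write $\sum_as_aQ_a(x)=x^\top A(s)x+\beta(s)^\top x+c(s)$ with $A(s)$ symmetric. Let $g\sim N(0,I_N)$. For fixed $\lambda$ and small $s$, gaussian integration gives
$$\log\mathbb Ee^{\sum_as_aQ_a(\lambda g)}=c(s)+\sum_{i\ge1}\frac{(2\lambda^2)^i}{2i}\operatorname{tr}A(s)^i+\frac{\lambda^2}2\sum_{i\ge0}(2\lambda^2)^i\beta(s)^\top A(s)^i\beta(s).$$
Compute this series and its exponential up to total degree $mM$ in $s$, treating $\lambda$ as a variable. Each polynomial involved has $(2mM)^{O(m)}$ coefficients. We obtain $\mathbb E\prod_aQ_a(\lambda g)^{e_a}$ as a polynomial in $\lambda$.

Its coefficient of $\lambda^{2p}$ is the gaussian mean of the degree-$2p$ homogeneous part of $\prod_aQ_a^{e_a}$. By rotation invariance, the mean of that part over $\mathbb B$ is obtained by multiplying by
$$\frac{\mathbb E\|x\|^{2p}}{\mathbb E\|g\|^{2p}}=\frac1{(N+2)(N+4)\cdots(N+2p)}.$$
Parts of odd degree have mean zero. $\square$

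On rational inputs this calculation uses only rational arithmetic, so the cancellation among the terms of $h$ causes no loss of accuracy.

**Lemma 5.3.** *With $N^{O(1)}(2mL)^{O(m)}$ expected operations, one can compute $\int_{\mathbb B}h$ and sample exactly from the density proportional to $h$ on $\mathbb B$.*

*Proof.* Expanding $h$ in monomials of the $Q_a$ and applying Lemma 5.2 gives the integral.

For sampling, write $x_i=\cos\alpha_i\prod_{l<i}\sin\alpha_l$ with $\alpha\in[0,\pi]^N$. Under the uniform measure on $\mathbb B$, the angles are independent, and $\alpha_i$ has density proportional to $\sin^{N-i+1}\alpha_i$. Under $h$, the conditional density of $\alpha_i$ given the earlier angles is therefore proportional to
$$\sin^{N-i+1}(\alpha_i)\,Z_i,\qquad Z_i=\mathbb E_{\rm unif}[h(x)\mid\alpha_1,\dots,\alpha_i].$$
Given these $i$ angles, the remaining coordinates are uniform on a ball, and each $Q_a$ has degree at most two in them. So Lemma 5.2 evaluates $Z_i$.

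Suppose $x^\top Ax+\beta^\top x+c$ takes values in $[0,1]$ on $\mathbb B$. Comparing its values at $x$, $-x$ and $0$ gives $\|\beta\|\le1/2$ and $\|A\|\le1$. Thus each $Q_a$ is $3$-Lipschitz. Also $\|\partial x/\partial\alpha_i\|\le1$. By Lemma 5.1, $Z_i$ varies by a factor at most $e^3$ when $\alpha_i$ ranges over an interval of length $1/(3mL)$.

Divide $[0,\pi]$ into $O(mL)$ such intervals. Draw $\alpha_i$ by rejection from the step function equal, on each interval, to
$$e^3\,Z_i(\text{midpoint})\cdot\max\sin^{N-i+1}.$$
The sine is concave and nonnegative on $[0,\pi]$, so the average of $\sin^p$ on any subinterval is at least $1/(p+1)$ times its maximum there. The acceptance probability is thus at least $e^{-6}/(N+1)$. $\square$

*Proof of Theorem 4.3.* Draw $x$ from $h$, and accept it with probability $e^{\Psi(Q(x))-1}/h(x)$. By Lemma 5.1, this lies in $[e^{-2},1]$. $\square$

## 6 Locating the posterior

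In Sections 6–8 we work under the hypotheses of Theorem 4.2. We write $X\lesssim Y$ if $X\le(B\log n)^CY$ for an absolute constant $C$ that does not depend on $C_0$. The constant $C_0$ is chosen last. In particular, $n$ is large and $B,d\le n^{1/5}$.

"With high probability" means with probability $1-O(n^{-2})$. We use a bounded number of such events. One of them is
$$\max_i\|y_i\|\le R:=B+\sqrt d+4\sqrt{\log n}.\tag{6.1}$$
By gaussian concentration, each point violates this bound with probability at most $n^{-8}$. Note that $R\lesssim\sqrt d$. We write $\mathbb E_*$ for expectation over a fresh point $y\sim p_*$.

**Lemma 6.1 (Uniform concentration).** *Let $2\le q\le5$. Let $(g_s)$ be a deterministic family of functions, indexed by a subset of a ball of radius $n$ in dimension $\lesssim d$. Suppose that:*

1. *for $\|y\|\le R$, the map $s\mapsto g_s(y)$ is $n^{O(1)}$-Lipschitz;*
2. *for each $s$ there are vectors $e_1,\dots,e_k$ of norm at most one with $|g_s(y)|\lesssim1+\sum_j|\langle e_j,y\rangle|^q$ for all $y$.*

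*Then with high probability,*
$$\sup_s\Big|\sum_ig_s(y_i)-n\,\mathbb E_*g_s\Big|\lesssim\sqrt{nd}+d^{1+q/2}.$$

*Proof.* Condition 2 gives $\mathbb E_*g_s^2\lesssim1$. Replace $g_s$ by $g_s\mathbf 1\{\|y\|\le R\}$. By Cauchy–Schwarz, this changes its mean by $\lesssim n^{-4}$. On the event (6.1), it does not change the sum.

The truncated functions are $\lesssim d^{q/2}$ in absolute value. Apply Bernstein's inequality on a sufficiently fine $n^{-O(1)}$-net of the index set, whose log-cardinality is $\lesssim d$. Condition 1 extends the bound to all $s$. $\square$

Since $n\ge d^5$, the bound is $\lesssim\sqrt{nd}$ for $q\le4$, and $\lesssim n$ for $q=5$.

Define
$$H(\theta)^2=\int(\sqrt{p_\theta}-\sqrt{p_*})^2,\qquad \eta=(B\log n)^{C_1}\sqrt{t/n},$$
where $C_1$ is a large absolute constant. By (4.1), we may assume $\eta\le1/(4B)$. The next lemma is a standard contraction argument [GGV00].

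**Lemma 6.2.** *With high probability, the posterior gives mass at most $\varepsilon$ to $\{H>\eta\}$, and some global maximizer of $\ell$ has $H\le\eta$.*

*Proof.* Let $\Lambda(\theta)=e^{\ell(\theta)-\ell(\theta^*)}$ and $\Theta_0=\{\theta:\max_j\|\mu_j\|\le n^2\}$. On the event (6.1), the Lipschitz constant of $\ell$ on $\Theta_0$ is at most $n(R+n^2+B^2)\le n^4$.

For fixed $\theta$ with $H(\theta)>\eta$, we have $\mathbb E\sqrt{\Lambda(\theta)}=(1-H(\theta)^2/2)^n\le e^{-n\eta^2/2}$. Hence
$$\Pr\big[\Lambda(\theta)>e^{-n\eta^2/2}\big]\le e^{-n\eta^2/4}.$$
The set $\Theta_0\cap\{H>\eta\}$ has an $n^{-4}$-net of size $n^{O(kd)}$. For large $C_1$, a union bound gives, with high probability,
$$\Lambda\le e^{1-n\eta^2/2}\quad\text{on }\Theta_0\cap\{H>\eta\}.\tag{6.2}$$

Since $\tau\le n$, we have $\mathbb E\int_{\Theta_0^c}\Lambda\,d\Pi=\Pi(\Theta_0^c)\le e^{-2n}$. So this integral is at most $e^{-n}$ with high probability.

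Finally, $\Lambda\ge1/e$ on a cube of side $n^{-5}$ that contains $\theta^*$ and lies in the parameter space. The prior density on this cube is at least $(2\pi\tau^2)^{-kd/2}e^{-k(B+1)^2/2\tau^2}$. Therefore $-\log\int\Lambda\,d\Pi\lesssim d$. Dividing, the posterior mass of $\{H>\eta\}$ is at most $e^{-t}\le\varepsilon$ when $C_1$ is large.

Projecting the means onto the ball of radius $R$ does not decrease $\ell$. So a global maximizer exists in $\Theta_0$. It has $\Lambda\ge1$, and (6.2) forces $H\le\eta$. $\square$

**Lemma 6.3.** *If $H(\theta)\le\eta$, then $\|\mu_j\|\le2B$ for all $j$. Moreover, for every polynomial $g$,*
$$|\mathbb E_\theta g-\mathbb E_*g|\le\eta\sqrt{2\,\mathbb E_\theta g^2+2\,\mathbb E_*g^2}.$$

*Proof.* The second claim is Cauchy–Schwarz applied to $p_\theta-p_*=(\sqrt{p_\theta}-\sqrt{p_*})(\sqrt{p_\theta}+\sqrt{p_*})$. The same factorization bounds the total variation distance by $\eta$.

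Suppose $\|\mu_j\|>2B$. The halfspace $\{y:\langle y-\mu_j,\mu_j\rangle\ge0\}$ has probability at least $1/(2B)$ under $p_\theta$. Under $p_*$, its probability is at most $\frac12e^{-B^2/2}<1/(4B)$. This contradicts $\eta\le1/(4B)$. $\square$

Let $\rho=(B\log n)^{C_2}(t/n)^{1/4}$, where $C_2$ is a large absolute constant. By (4.1), we may assume $\rho\le1$. Fix an orthonormal basis of $U$. Let $\mathcal K$ be the set of $(b,a+v)$ such that:

- $b\in[0,1]^k$;
- each $a_j\in U$ has all its coordinates in $[-2B,2B]$;
- each $v_j\in U^\perp$, and $\|v\|^2:=\sum_j\|v_j\|^2\le\rho^2$.

**Proposition 6.4.** *With high probability, $\{H\le\eta\}\subseteq\mathcal K$. In particular, $\theta^*\in\mathcal K$.*

*Proof.* Let $H(\theta)\le\eta$. The bound on $a$ follows from Lemma 6.3. If $d\le k$ we are done, so assume $d>k$.

Put $\Sigma_\theta=\sum_jw_j\mu_j\mu_j^\top$. Applying Lemmas 6.1 and 6.3 to the functions $\langle e,y\rangle^2$ with $\|e\|=1$ gives
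$$\|\widehat\Sigma-\Sigma_{\theta^*}\|\lesssim\sqrt{d/n},\qquad\|\Sigma_\theta-\Sigma_{\theta^*}\|\lesssim\sqrt{t/n}.$$
Since $\Sigma_{\theta^*}$ has rank at most $k$, the $(k+1)$st largest eigenvalue of $\widehat\Sigma$ is $\lesssim\sqrt{d/n}$. Thus, for every unit vector $e\perp U$,
$$\langle e,\mu_j\rangle^2\le B\,e^\top\Sigma_\theta e\le B\big(e^\top\widehat\Sigma e+\|\Sigma_\theta-\widehat\Sigma\|\big)\lesssim\sqrt{t/n}.$$
Take $e$ in the direction of $v_j$, sum over $j$, and choose $C_2$ large. $\square$

The proof uses only that $e^\top\widehat\Sigma e\lesssim\sqrt{d/n}$ for unit $e\perp U$, so approximate eigenvectors suffice.

## 7 Expanding the likelihood

For parameters $(b,a,v)$ and a point $y$, define
$$r_j=\frac{w_j\phi(y-a_j)}{\sum_lw_l\phi(y-a_l)},\qquad u_j=\langle v_j,y\rangle,\qquad G_{jl}=\langle v_j,v_l\rangle.$$
When $a_j\perp v_j$, we have $\phi(y-a_j-v_j)=\phi(y-a_j)e^{u_j-G_{jj}/2}$. So on $\mathcal K$,
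$$\log p_{(b,a+v)}(y)-\log p_{(b,a)}(y)=F(1),\qquad F(s):=\log\sum_jr_je^{su_j-s^2G_{jj}/2}.$$

Let $J$ be a random index with law $r$, and let $\kappa$ denote joint cumulants over $J$. The first four Taylor coefficients of $F$ at zero are
$$\begin{aligned}
T_1&=\kappa(u_J),\\
T_2&=\tfrac12\kappa(u_J,u_J)-\tfrac12\kappa(G_{JJ}),\\
T_3&=\tfrac16\kappa(u_J,u_J,u_J)-\tfrac12\kappa(u_J,G_{JJ}),\\
T_4&=\tfrac1{24}\kappa(u_J,u_J,u_J,u_J)-\tfrac14\kappa(u_J,u_J,G_{JJ})+\tfrac18\kappa(G_{JJ},G_{JJ}).
\end{aligned}$$
These are polynomials in $u$ and $G$. Their coefficients are polynomials in $r$, bounded by an absolute constant. We modify the last two:

- Obtain $\bar T_3$ from $T_3$ by replacing each cubic monomial $u_ju_lu_o$ with $G_{jl}u_o+G_{jo}u_l+G_{lo}u_j$.
- Obtain $\bar T_4$ from $T_4$ by replacing each monomial in $u$ with its mean under $N(0,G)$.

The surrogate log-likelihood is
$$\tilde\ell(b,a,v)=\ell(b,a)+\sum_{i=1}^n\big(T_1+T_2+\bar T_3+\bar T_4\big)(y_i).$$
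It is computed from the data alone.

**Lemma 7.1 (Form of the surrogate).** *Fix $(b,a)$ in the range allowed by $\mathcal K$, and assume (6.1). Then*
$$\tilde\ell(b,a,v)=Q_0(v)+\sum_{j\le l}G_{jl}(v)\,Q_{jl}(v),$$
*where $Q_0$ and the $Q_{jl}$ have degree at most two. They are computable in $n^{O(1)}$ operations and bounded by $n^{O(1)}$ on $\{\|v\|\le\rho\}$.*

*Proof.* The numbers $r_j(y_i)$ do not depend on $v$. Thus $T_1+T_2$ has degree at most two in $v$, and we put it in $Q_0$ together with $\ell(b,a)$. Every term of $\bar T_3$ is an entry of $G$ times a linear function of $v$. Every term of $\bar T_4$ is a multiple of a product of two entries of $G$. There are $O(nk^4)$ terms in all, and $|u_j|\le R$, $|G_{jl}|\le1$. $\square$

**Proposition 7.2 (Accuracy of the surrogate).** *With high probability,*
$$\gamma:=\sup_{\mathcal K}|\ell(b,a+v)-\tilde\ell(b,a,v)|\lesssim(t^5/n)^{1/4}.$$

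*Proof.* Put $\Delta=(T_3-\bar T_3)+(T_4-\bar T_4)$. We bound the Taylor remainder, the fluctuations of $\Delta$, and the mean of $\Delta$.

*Remainder.* Let $z=\rho+\max_j|u_j|$. For $s\in[0,1]$, the path $s\mapsto(su_j-s^2G_{jj}/2)_j$ has first derivative at most $z$ and second derivative at most $z^2$ in sup norm. Its higher derivatives vanish.

The derivatives of $x\mapsto\log\sum_jr_je^{x_j}$ are joint cumulants. Those of order at most five are therefore bounded by an absolute constant times the product of the sup norms of the directions. The chain rule gives $|F^{(5)}(s)|=O(z^5)$ on $[0,1]$.

By Lemma 6.1, $\sup_{\|e\|\le1}\sum_i|\langle e,y_i\rangle|^5\lesssim n$. So the Taylor remainders sum to $\lesssim n\rho^5$.

*Fluctuations.* The function $\Delta$ is defined whether or not $a$ and $v$ are orthogonal. Apply Lemma 6.1 to $\rho^{-3}\Delta$, indexed by all $(b,a,v)$ with $\|a_j\|\le2B\sqrt k$ and $\|v\|\le\rho$. This index set is deterministic, and it covers $\mathcal K$ for every possible $U$.

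Condition 1 holds because $\rho\ge n^{-1/4}$. Condition 2 holds with $q=4$ and $e_j=v_j/\rho$. Hence, uniformly over $\mathcal K$,
$$\Big|\sum_i\Delta(y_i)-n\,\mathbb E_*\Delta\Big|\lesssim\rho^3\sqrt{nd}.$$

*Mean.* Fix a point of $\mathcal K$. Write a fresh sample as $y=\mu_I^*+\xi$ with $\xi$ standard gaussian, and condition on the label $I$. The vector $r$ depends only on the projection of $y$ onto $U$. The vector $u$ depends only on its projection onto $U^\perp$. So $r$ and $u$ are conditionally independent, and
$$u\sim N(\bar u,G),\qquad\bar u_j=\langle v_j,\mu_I^*\rangle.$$
Since $\theta^*\in\mathcal K$, the projection of $\mu_I^*$ onto $U^\perp$ has norm at most $\rho$. Thus $|\bar u_j|\le\rho^2$. Also $|G_{jl}|\le\rho^2$.

Wick's formula gives
$$\mathbb E\big[u_ju_lu_o-G_{jl}u_o-G_{jo}u_l-G_{lo}u_j\mid I,r\big]=\bar u_j\bar u_l\bar u_o.$$
In the same way, the conditional mean of $T_4-\bar T_4$ consists of terms of the forms $\bar u\bar uG$ and $\bar u\bar u\bar u\bar u$. All of these are $O(\rho^6)$, so $|\mathbb E_*\Delta|\lesssim\rho^6$.

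Altogether,
$$\gamma\lesssim n\rho^5+\rho^3\sqrt{nd}+n\rho^6\lesssim t^{5/4}n^{-1/4}.\qquad\square$$

## 8 Proof of main theorem

Work on the intersection of the events above, which has probability at least $1-1/n$. Choose $C_0$ so large that
$$2\gamma+3/n\le\big(t^5(B\log n)^{C_0}/n\big)^{1/4}\le1.\tag{8.1}$$

*Proof of (a).* By Lemma 7.1, $\tilde f_c$ is a quadratic function of $m=k(k+1)+1$ polynomials of degree at most two. The prior term is absorbed into $Q_0$. Rescale $v$ to the unit ball, and rescale each of these polynomials affinely to take values in $[0,1]$.

This is the setting of Section 5, with $N\le kd$ and $L=n^{O(1)}$. So we can build $h_c$, integrate it and sample from it in $n^{O(k^2)}$ expected operations, and $|\log h_c-\tilde f_c|\le1$. If $d\le k$, there is no variable $v$, and we take $h_c=e^{f(c)}$.

Both $f$ and $\ell$ are $n^5$-Lipschitz on $\mathcal K$. Therefore, for $(b,a)$ in the cell with center $c$,
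$$|f(b,a+v)-\log h_c(v)|\le1/n+\gamma+1\le2.$$
The proposal in step 3 has density proportional to $h_c(v)$ on $\mathcal K$, and the ratio in step 4 lies in $[e^{-4},1]$. The algorithm thus stops after at most $e^4$ trials in expectation. Its output has exactly the law of the posterior conditioned on $\mathcal K$.

By Lemma 6.2 and Proposition 6.4, the posterior mass of $\mathcal K$ is at least $1-\varepsilon$. $\square$

*Proof of (b).* The integral $\int_{\mathcal K}e^f$ equals the acceptance probability times the known quantity $e^2\operatorname{vol}(\text{cell})\sum_c\int h_c$. The acceptance probability is at least $e^{-4}$, so $O(\varepsilon^{-2})$ trials estimate it within a factor $1\pm\varepsilon$. Restricting to $\mathcal K$ loses at most a fraction $\varepsilon$ of $\int e^f$. Multiply by the prior's normalizing factor $(2\pi\tau^2)^{-kd/2}$. $\square$

*Proof of (c).* For each cell center $c$, use Theorem 4.3 to draw $v_c$ from the density proportional to $\exp(n^3\tilde\ell(c,v))$ on $\{\|v\|\le\rho\}$. Output the pair $(c,v_c)$ with the largest true likelihood.

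By Lemma 6.2 and Proposition 6.4, some global maximizer of $\ell$ lies in $\mathcal K$. Let $c$ be the center of its cell. Then
$$\max_v\tilde\ell(c,v)\ge\max\ell-\gamma-1/n.$$
The function $\tilde\ell(c,\cdot)$ is $n^{O(1)}$-Lipschitz, so it is within $1/n$ of its maximum on at least an $n^{-O(kd)}$ fraction of the ball. The probability that $v_c$ misses the maximum by more than $2/n$ is therefore at most $n^{O(kd)}e^{-n^2}\le0.01$.

Otherwise the output has log-likelihood at least $\max\ell-2\gamma-3/n$, and (8.1) finishes the proof. $\square$

## 9 Conclusion

For data from the model and a sufficiently large polynomial sample size, the gaussian mixture posterior is tractable for each fixed number of components. It is NP-hard when that number may grow.

Three questions remain.

1. Can the exponent 5 be lowered? Our uniform bound on the cubic noise term fails below $d^5$, and we do not know the true threshold.
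2. Does a tempering chain achieve the guarantee of Theorem 4.2?
3. What is the complexity for growing $k$ and arbitrary $n$ when the true means are drawn from the prior? Our lower bound chooses them adversarially.

## Appendix A: Lower bound when the number of components grows

We prove Theorem 4.4. Deciding whether a connected graph of maximum degree four is 3-colorable is NP-complete [GJS76]. We use the familiar encoding of colors by roots of unity (see [HL13]), and the Hermite comparison of mixtures with matching moments (see [WY20]).

### A.1 A hard moment problem

Let $(V,E)$ consist of two disjoint copies of the input graph, which we assume has an edge. Put $A=V\sqcup E$. Let $\mathcal T$ be the family consisting of all singletons of $A$ and the stars
$$S_u=\{u\}\cup\{e\in E:e\ni u\},\qquad u\in V.$$
Every member of $\mathcal T$ has at most five elements. A vertex $u$ lies in two members, $S_u$ and $\{u\}$. An edge $e=uu'$ lies in three, namely $S_u$, $S_{u'}$ and $\{e\}$.

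Set $k=2|\mathcal T|$ and $d=|A|+2\le k$. Write points of $\mathbb R^d$ as $(x,z)\in\mathbb R^A\times\mathbb C$. The *order* of a monomial is its degree in $x$ plus three times its degree in $(\operatorname{Re}z,\operatorname{Im}z)$.

Let $\nu_0$ be the law of $(\mathbf 1_S,z)$, where $S$ is uniform on $\mathcal T$ and $z$ is independent and uniform on $\{\pm1,\pm i\}$. This measure has $2k$ atoms and is constructed from the graph alone.

**Lemma A.1 (Completeness).** *If the graph is 3-colorable, there is a uniform measure $\nu_*$ on $k$ points $(\mathbf 1_S,z)$, with $S\in\mathcal T$ and $|z|=1$, that has the same moments of order at most 7 as $\nu_0$.*

*Proof.* Let $\chi$ color the first copy by cube roots of unity, and give the second copy the negatives of these values. Define
$$s_{S_u}=\chi(u),\qquad s_{\{u\}}=-\chi(u),\qquad s_{\{e\}}=-\chi(u)-\chi(u')\quad(e=uu').$$
All these numbers have modulus one. They satisfy $\sum_{S\ni\alpha}s_S=0$ for every $\alpha\in A$. The two copies cancel, so also $\sum_Ss_S=0$.

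Let $\nu_*$ be uniform on the points $(\mathbf 1_S,\pm\sqrt{s_S})$. Under both $\nu_0$ and $\nu_*$, the law of $x$ is the same, $\mathbb E[z\mid x]=0$, and $|z|=1$. The only remaining moments of order at most 7 are the real and imaginary parts of $\mathbb Ez^2$ and $\mathbb Ex_\alpha z^2$. These vanish under both measures. $\square$

**Lemma A.2 (Soundness).** *There is an absolute constant $C_3$ with the following property. Suppose the uniform measure on $k$ points $(x_j,z_j)$, not necessarily distinct, has all moments of order at most 7 within $\sigma=k^{-C_3}$ of those of $\nu_0$. Then the graph is 3-colorable.*

*Proof.* Write $\approx$ for equality up to $k^{O(1)}\sqrt\sigma$.

The moment $\mathbb E|z|^2$ gives $|z_j|\le\sqrt{2k}$. The moments $\mathbb Ex_\alpha^2(1-x_\alpha)^2$ show that every coordinate of every $x_j$ is $\approx0$ or $\approx1$. Round $x_j$ to the indicator of a set $X_j$. The moments still agree up to $\approx$.

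For $X\subseteq A$ with $|X|\le6$, the monomial $\prod_{\alpha\in X}x_\alpha$ gives
$$\#\{j:X_j\supseteq X\}=2\,\#\{S\in\mathcal T:S\supseteq X\}.$$
Equality is exact because both sides are integers. In particular, no $X_j$ has six or more elements. Downward induction on $|X|$ then shows that the list $(X_j)$ consists of each member of $\mathcal T$ exactly twice. Let $z_S,z_S'$ be the two values attached to $S$.

For an edge $e\ni u$, the only member containing both $u$ and $e$ is $S_u$. So the monomial $x_ux_ez$ gives $z_S+z'_S\approx0$ for every star. The monomials $x_\alpha z$ then give the same for singletons. Put $s_S=z_S^2$. The moments of $x_\alpha z^2$ and $x_\alpha|z|^2$ now give
$$\sum_{S\ni\alpha}s_S\approx0,\qquad\sum_{S\ni\alpha}(|s_S|-1)\approx0\qquad(\alpha\in A).$$

At a vertex $u$, these relations imply $|s_{S_u}|\approx1$. At an edge $e=uu'$, they then imply $|s_{\{e\}}|\approx1$, and hence $|s_{S_u}+s_{S_{u'}}|\approx1$. So the arguments of $s_{S_u}$ and $s_{S_{u'}}$ differ by $\approx\pm2\pi/3$.

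Fix a root in the first copy. Every vertex of that copy is reached by a path of length at most $k$. For large $C_3$, its argument is therefore within $1/10$ of the root's argument plus a multiple of $2\pi/3$. That multiple, taken modulo 3, is a proper coloring. $\square$

### A.2 Hiding the coloring

Let $0<\delta<1/3$. Scale $\nu_0$ and $\nu_*$ by the map $(x,z)\mapsto(\delta x,\delta^3z)$, and convolve them with $N(0,I)$. Call the resulting densities $p_0$ and $p_*$. Then $p_*$ is an equal-weight mixture of $k$ gaussians with means in the unit ball.

**Lemma A.3.** $\chi^2(p_*\|p_0)=O(\delta^{16})$.

*Proof.* Translate both measures by their common mean. This preserves the divergence and the equality of moments of order at most 7. Before scaling, the translated atoms have squared norm at most 21. Jensen's inequality then gives $p_0\ge e^{-11}\phi$.

Use the Hermite expansion $\phi(y-\mu)/\phi(y)=\sum_\beta\mu^\beta\mathrm{He}_\beta(y)/\beta!$, and write $m_\beta$ for the unscaled moments. By orthogonality,
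$$\int\frac{(p_*-p_0)^2}\phi=\sum_{\operatorname{order}(\beta)\ge8}\delta^{2\operatorname{order}(\beta)}\frac{(m_\beta(\nu_*)-m_\beta(\nu_0))^2}{\beta!}\le4e^{21}\delta^{16}.$$
The last step uses $\sum_\beta m_\beta(\nu)^2/\beta!\le\mathbb E_\nu e^{\|(x,z)\|^2}$. $\square$

*Proof of Theorem 4.4.* Take $\delta=k^{-C}$ and $n=\delta^{-15}$. Choose the integer constant $C$ large enough that $n\ge(kd)^c$ and that (4.1) holds with $B=k$ and $\varepsilon=1/100$.

The reduction draws $n$ samples from $p_0$ and runs the assumed sampler on them for its polynomial time bound. It undoes the scaling on the $k$ output means. It accepts if their moments of order at most 7 are within $\sigma$ of those of $\nu_0$. This takes polynomial time. By Lemma A.2, it never accepts a graph that is not 3-colorable.

Suppose the graph is 3-colorable. By Lemma A.3, the law of the simulated data is within total variation distance $O(\sqrt{n\delta^{16}})=O(\sqrt\delta)$ of $p_*^{\otimes n}$. On data from $p_*$, Lemma 6.2 and the sampler's guarantee give $H(\theta)\le\eta$ with probability at least
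$$\Big(\frac23-\frac1n\Big)\Big(\frac34-\frac1{100}\Big).$$
So on the simulated data this event has probability at least $1/3$, for large $C$.

On this event, apply Lemma 6.3 to the Hermite polynomials of degree at most 7. Since $\mathbb E_\theta\mathrm{He}_\beta=\frac1k\sum_j\mu_j^\beta$, the corresponding moments of the output means are within $k^{O(1)}\eta$ of the true ones. Undoing the scaling multiplies a moment of order at most 7 by at most $\delta^{-7}$. The resulting error is at most
$$(k\log n)^{O(1)}\,n^{-1/2}\,\delta^{-7}=(k\log n)^{O(1)}\sqrt\delta\le\sigma$$
for large $C$. By Lemma A.1, the reduction accepts. Hence 3-colorability of these graphs is in $\mathsf{RP}$, and $\mathsf{NP}=\mathsf{RP}$. $\square$
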